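# Line search below the noise floor: the evaluation complexity of keeping the best noisy value

Claude

*Autonomous unpublished manuscript*

**Abstract** Many derivative-free optimization (DFO) methods store one noisy function value, never recompute it, and use new values only to test for an improvement. We call them record methods. For noise bounded by $\omega$, the known guarantees on $L$-smooth functions of $n$ variables stop at a gradient norm of order $\sqrt{nL\omega}$. We show that this floor disappears for i.i.d. noise that is bounded below: a tuning-free record method drives the gradient to zero almost surely, without replications.

For uniform noise on $[-\omega,\omega]$ and initial gap $\Delta$, the optimal cost of reaching gradient norm $\varepsilon$, among record methods with a bounded number of extrapolation steps, is
$$\Theta\Big(\frac{nL\Delta}{\varepsilon^2}\Big(1+\frac{nL\omega}{\varepsilon^2}\Big)\Big)$$
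evaluations, provided that $\omega\le\Delta$ and $C\le L\Delta/\varepsilon^2\le e^{c\sqrt n}$. In the same range, methods that see only means of three or more replications need at least order $\varepsilon^{-6}$ evaluations. We extend the tight bound to noise with a power-law lower edge. For every log-concave noise law that is small compared with $\Delta$, we find the best accuracy of these record methods with $N\le e^{c\sqrt n}$ evaluations up to a factor $\mathcal O(\log N)$.

**Keywords** Noisy derivative-free optimization · randomized line search · noise floor · complexity bound · lower bound

**AMS Subject Classification:** 90C56; 90C15; 90C60.

## 1 Introduction

We study the unconstrained DFO problem
$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$
where $f$ is smooth and possibly nonconvex. Its gradient $g$ is unavailable, and an evaluation at $x$ returns $\tilde f(x)=f(x)+\xi$ with noise $\xi$. Earlier work treats the noise in three main ways:

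- **Worst-case analyses** assume only $|\xi|\le\omega$ and reach a neighborhood of stationarity; see Lucidi & Sciandrone [14] and Berahas et al. [6]. For the randomized line search `VRDFON`, Kimiaei [12] obtains a gradient norm of order $\sqrt{nL\omega}$, with step sizes tuned to $\sqrt{\omega/L}$.
- **Averaging**, within or across iterations, removes this floor for stochastic noise; see Dzahini [9] and Zhou & Spall [22]. Akhavan et al. [1] reach gradient norm $\varepsilon$ with $\mathcal O(n^2\varepsilon^{-6})$ evaluations.
- **Elitist random search** keeps a lucky value without checking it. Devroye & Krzyżak [8] discuss the consistency of such searches. Benefits of not re-evaluating were found by Arnold & Beyer [4] for the sphere function and by Antipov & Doerr [2] for a discrete benchmark. For the sphere function with multiplicative noise, Jebalia et al. [11] show that the lower endpoint of the noise decides convergence.

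The basic `VRDFON` algorithm never re-evaluates its best point, and the large-scale tests in [12] use uniform noise. This raises a question that worst-case analysis cannot answer: how accurate can such a method become under random noise, and at what cost?

The answer depends on the lower tail of the noise. We prove the following results:

- For i.i.d. noise that is bounded below, a tuning-free method has no noise floor. The basic `VRDFON` algorithm also passes the floor once its parameters are changed (Section 4).
- Suppose that the noise lies within $w$ of its lower endpoint with probability of order $(w/\omega)^\beta$. Then record methods with bounded extrapolation have complexity $\Theta\big(nL\Delta\varepsilon^{-2}(1+nL\omega/\varepsilon^2)^\beta\big)$ in the range stated in the abstract (Theorem 3).
- For log-concave noise that is small compared with $\Delta$, and $N\le e^{c\sqrt n}$, their best accuracy is $\sqrt{nL\omega_N}$ up to a factor $\mathcal O(\log N)$. The effective level $\omega_N$ is given by the low quantiles of the noise. For Gaussian noise the floor therefore persists, up to logarithms (Theorem 4).
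- For uniform noise, in the range of Theorem 3 and for $\varepsilon^2\le L\omega$, keeping the best value beats every method based on means of at least three replications by a factor of order at least $L\omega/\varepsilon^2$ (Theorem 5).

The upper bounds are elementary, and most of the work is in the lower bounds. Its main step shows that a record method pays for information by lowering its stored value. Under uniform noise with $\omega\le\Delta$, it obtains only $\mathcal O(\sqrt{N\Delta/\omega})$ bits from $N$ evaluations. This is related to the square-root law of Samuels & Steele [18] for monotone subsequences, and to the counting arguments of Teytaud & Gelly [20].

We then construct functions on which order $nL\Delta/\varepsilon^2$ bits are needed. Chains of hidden directions for nonconvex problems go back to Carmon et al. [7]. Xia & Yuan [21] use gates and recursive constructions for function-value oracles, and Ou et al. [17] use hierarchical constructions in fixed dimension. Our construction is a smooth binary counter, all of whose approximate stationary points are nearly globally optimal.

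Section 2 fixes the model. Sections 3 and 4 describe and analyze the algorithm. Section 5 proves a general lower bound, and Section 6 matches the two bounds.

## 2 Preliminaries

This section states the assumptions, defines record methods, and lists the known results that we use. Norms are Euclidean and logarithms are natural. Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change between occurrences.

Given an initial point $x^0$, let $\mathcal F$ be the class of functions for which

(A1) the gradient $g$ is Lipschitz continuous with constant $L$,

(A2) $f(x^0)-\widehat f\le\Delta$, where $\widehat f:=\inf f$.

For a target accuracy $\varepsilon>0$, put
$$S:=\frac{L\Delta}{\varepsilon^2},\qquad \alpha_\varepsilon:=\frac{\varepsilon}{8L\sqrt n},\qquad w_\varepsilon:=\frac{L\alpha_\varepsilon^2}{8}=\frac{\varepsilon^2}{512\,nL}. \tag{2}$$
The upper bound uses the following assumption, with constants $\ell\in\mathbb R$ and $q_\varepsilon>0$ that are unknown to the algorithm:

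(A3) every noise value is at least $\ell$, and, conditionally on the past and on the point being evaluated, it is at most $\ell+w_\varepsilon$ with probability at least $q_\varepsilon$.

Arbitrary noise with $|\xi|\le\omega$ satisfies (A3) with $q_\varepsilon=1$ for $\varepsilon\ge32\sqrt{nL\omega}$. Independent uniform noise on $[-\omega,\omega]$ satisfies it for every $\varepsilon$, with $q_\varepsilon=\min\{1,w_\varepsilon/(2\omega)\}$.

Our upper bounds give $\|g(x)\|\le\varepsilon$. Our lower bounds hold even for the weaker goal
$$f(x)\le\sup\{f(y)\mid \|g(y)\|\le\varepsilon\}, \tag{3}$$
which also follows from the stationarity notion in [12, (2)]. A method **achieves (3)** if, for every $f\in\mathcal F$, its output satisfies (3) with probability at least $1/2$.

**Definition 1** A **record method of width $E$** starts with the record $R_0=\tilde f(x^0)$. In round $k$, it submits points $y_1,\dots,y_E$ and margins $\rho_1,\dots,\rho_E\in[0,\infty]$. The points are evaluated in order until the test
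$$\tilde f(y_j)<R_{k-1}-\rho_j \tag{4}$$
fails or the list ends. The method observes the number $J_k$ of tests passed. If $J_k\ge1$, then $R_k$ is the last value that passed; otherwise $R_k=R_{k-1}$. The points, the margins, and the final output are arbitrary measurable functions of a random seed and the outcomes observed so far.

Each round costs at least one evaluation. Width one covers opportunistic direct search with simple or sufficient decrease, and the $(1+1)$ evolution strategy, when the incumbent is not re-evaluated. Any adaptation of directions and step sizes from past successes is allowed.

The basic `VRDFON` algorithm [12, Algorithms 1–4] has width $E$, its limit on extrapolation steps, because each extrapolation is one round. The quadratic models in its implementation use numerical function values and fall outside Definition 1.

| noise | method | result | reference |
|---|---|---|---|
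| bounded | `VRDFON` | accuracy $\mathcal O(\sqrt{n\omega})$ | [12] |
| bounded variance | gradient estimation | $\mathcal O(n^2\varepsilon^{-6})$ evaluations | [1] |
| uniform | record methods | $\Theta(n\varepsilon^{-2}+n^2\omega\varepsilon^{-4})$ evaluations | Theorem 3 |
| log-concave | record methods | accuracy $\sqrt{n\omega_N}$, up to $\mathcal O(\log N)$ | Theorem 4 |
| uniform | means of replications | $\Omega(n^2\omega^2\varepsilon^{-6})$ evaluations | Theorem 5 |

Table 1: Known and new results, with $L$, $\Delta$, and $E$ suppressed. The new results hold in the ranges given in the theorems.

We use three known facts. First, let $p$ be a uniform point of $[-\frac12,\frac12]^n$, scaled to unit length. The angle condition of Kimiaei & Neumaier [13], restated in [12, Proposition 7], and the symmetry of $p$ give
$$\Pr\big(g^Tp\le-\|g\|/(8\sqrt n)\big)\ge1/4\quad\text{for every }g\in\mathbb R^n. \tag{5}$$
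Second, if $v$ is uniform on the unit sphere of $\mathbb R^d$ and $u$ is a unit vector, then [5, Lemma 2.2] gives
$$\Pr(v^Tu\ge1/4)\le e^{-d/32}. \tag{6}$$
Third, the data processing inequality for relative entropy gives, for every event $H$,
$$\mathrm{KL}(\mathbf P\|\mathbf P')\ge\mathbf P(H)\log\frac1{\mathbf P'(H)}-\log2. \tag{7}$$

## 3 The `RS` algorithm

The record search `RS` is the classical random search of Matyas [15] with a random step size. Searching over several scales also appears in Golovin et al. [10]. Our contribution is its analysis under noise.

**Algorithm 1** `RS`, **a record search**

1. **Input:** $x^0\in\mathbb R^n$ and a distribution $\nu$ of step sizes.
2. Set $R_0:=\tilde f(x^0)$.
3. For $k=0,1,\dots$, perform steps 4–6.
4. Draw $\alpha\sim\nu$ and, independently, a direction $p$ as in (5).
5. Evaluate $\tilde f(y)$ once at $y:=x^k+\alpha p$.
6. If $\tilde f(y)<R_k$, set $(x^{k+1},R_{k+1}):=(y,\tilde f(y))$. Otherwise set $(x^{k+1},R_{k+1}):=(x^k,R_k)$.

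With a budget of $N$ evaluations, `RS` returns a point chosen uniformly from $x^0,\dots,x^{N-1}$.

Put $\nu_\varepsilon:=\nu([\alpha_\varepsilon/2,\alpha_\varepsilon])$. The **tuned** version always uses $\alpha=\alpha_\varepsilon$, so $\nu_\varepsilon=1$. The **tuning-free** version gives the step $2^i$, $i\in\mathbb Z$, probability proportional to $(1+|i|)^{-2}$. It uses no problem parameters and satisfies
$$\nu_\varepsilon^{-1}\le3\big(2+|\log_2\alpha_\varepsilon|\big)^2\quad\text{for all }\varepsilon>0. \tag{8}$$

## 4 Accuracy and complexity analysis of `RS`

However lucky the stored value is, it is at least $f(x^k)+\ell$. Hence a better point is accepted whenever its own noise is close enough to $\ell$.

### 4.1 Complexity bound in the nonconvex case

Call an index $k$ **bad** if $\|g(x^k)\|\ge\varepsilon$ or $R_k\ge f(x^k)+\ell+7w_\varepsilon$.

**Theorem 1** *Assume (A1)–(A3). Conditionally on $R_0$, the expected number of bad indices in the whole infinite run of* `RS` *is at most*
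$$B:=\frac{2\,(R_0-\ell-\widehat f)}{w_\varepsilon\,\nu_\varepsilon\,q_\varepsilon}. \tag{9}$$
*In particular, the point returned after $N$ evaluations has gradient norm below $\varepsilon$ with probability at least $1-\mathbf E B/N$.*

*Proof* Let $k$ be bad. Conditionally on the past, the three conditions
$$\alpha\in[\alpha_\varepsilon/2,\alpha_\varepsilon],\qquad g(x^k)^Tp\le-\frac{\|g(x^k)\|}{8\sqrt n},\qquad \tilde f(y)\le f(y)+\ell+w_\varepsilon$$
hold together with probability at least $\nu_\varepsilon q_\varepsilon/4$. Suppose that they hold.

Case 1. $\|g(x^k)\|\ge\varepsilon$. By (A1) and (2),
$$f(y)\le f(x^k)-L\alpha\alpha_\varepsilon+\tfrac12L\alpha^2\le f(x^k)-3w_\varepsilon. \tag{10}$$
Since $R_k\ge f(x^k)+\ell$, we get $\tilde f(y)\le R_k-2w_\varepsilon$.

Case 2. $R_k\ge f(x^k)+\ell+7w_\varepsilon$. Since $g(x^k)^Tp\le0$, we have $f(y)\le f(x^k)+4w_\varepsilon$. Again $\tilde f(y)\le R_k-2w_\varepsilon$.

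Thus each bad index lowers the record by at least $w_\varepsilon\nu_\varepsilon q_\varepsilon/2$ in conditional expectation. The record never increases and stays at least $\widehat f+\ell$. Summing over $k$ gives (9). □

**Corollary 1** *Let $f\in\mathcal F$ and use the tuning-free version of* `RS`.

*(i) If the noise is i.i.d. and bounded below, then $g(x^k)\to0$ almost surely.*

*(ii) Let the noise be i.i.d. uniform on $[-\omega,\omega]$, and let $f$ be $\sigma$-strongly convex. Up to logarithmic factors, the expected number of evaluations after which $f(x^k)-\widehat f\le\zeta$ holds permanently is*
$$\mathcal O\big(nL/\sigma+(nL/\sigma)^2\,\omega/\zeta\big).$$

*Proof* (i) Let $\ell$ be the essential infimum of the noise. Then (A3) holds for every $\varepsilon$. For each rational $\varepsilon>0$, almost surely only finitely many indices are bad.

(ii) The sequence $u_k:=R_k+\omega-\widehat f$ is nonincreasing and bounds $f(x^k)-\widehat f$. Take $\varepsilon^2=\sigma\zeta$. If $k$ is not bad, then $u_k\le\varepsilon^2/(2\sigma)+7w_\varepsilon\le\zeta$.

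Apply Theorem 1 from the first index with $u_k\le2\zeta$. The expected further time until $u_k\le\zeta$ is at most $4\zeta/(w_\varepsilon\nu_\varepsilon q_\varepsilon)$. Summing this bound over the targets $2^i\zeta\le\Delta+2\omega$, $i\ge0$, and using (8) proves the claim. □

### 4.2 A bound for `VRDFON`

In this subsection we use the parameter names of [12]. `VRDFON` divides its step size $\delta$ by $Q$ after an unsuccessful decrease search, which consists of $T_0$ multi-line searches. It stops after one decrease search with $\delta\le\delta_{\min}$.

**Corollary 2** *Let $f\in\mathcal F$ and $|\xi|\le\omega$. Define $\alpha_\varepsilon$ and $w_\varepsilon$ with $L+2\gamma/\gamma_{\rm rd}^2$ in place of $L$, and assume (A3). Run the basic* `VRDFON` *algorithm with $Q=2$, $\delta_{\max}>\delta_{\min}:=\alpha_\varepsilon/(2\gamma_{\rm rd})$, and*
$$T_0:=\Big\lceil\frac4{q_\varepsilon}\log\frac{K+1}{\eta}\Big\rceil,\qquad K:=\frac{\Delta+2\omega}{\gamma\delta_{\min}^2}.$$
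*With probability at least $1-\eta$, the point entering the last decrease search has gradient norm below $\varepsilon$. The number of evaluations is at most $1+T_0(E+2)\big(K+2+\log_2(\delta_{\max}/\delta_{\min})\big)$.*

*Proof* Since $T_0\ge\log_2\eta^{-1}$, each multi-line search uses one direction and at most $E+2$ evaluations. A successful decrease search with $\delta>\delta_{\min}$ lowers the record by more than $\gamma\delta_{\min}^2$, so there are at most $K$ of them. This gives the evaluation count.

The next-to-last decrease search is unsuccessful and has $\delta\in(\delta_{\min},2\delta_{\min}]$. At most $K+1$ searches use this step size. With the enlarged value of $L$, (10) holds for $f(y)+\gamma\delta^2$ in place of $f(y)$. Hence such a search, started where $\|g\|\ge\varepsilon$, is unsuccessful with probability at most $(1-q_\varepsilon/4)^{T_0}\le\eta/(K+1)$. A union bound finishes the proof. □

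## 5 A lower bound for all record methods

From now on, the noise is i.i.d. and integrable. Define
$$\Phi(t):=\Pr(\xi<t),\qquad M(t):=\mathbf E[t-\xi\mid\xi<t],\qquad \Xi_j:=\mathbf E\Big[\xi_0-\min_{0\le i\le j}\xi_i\Big],$$
where the $\xi_i$ are independent noise values. For $0<q\le1$, put
$$\underline w(q):=\inf_{t:\ \Phi(t)>q}\frac{M(t)}{\log(\Phi(t)/q)},\qquad\text{so that }\underline w(1)=\infty. \tag{11}$$

**Theorem 2** *There are absolute constants $c,C>0$ with the following property. Let $S\ge C$ and $n\ge C\log^2(ENS)$. If a record method of width $E$ achieves (3) in $N$ rounds, then*
$$c\,nS\le ENq+\frac{\Delta+\Xi_{EN}}{\underline w(q)}\quad\text{for every }q\in(0,1]. \tag{12}$$

Subsections 5.1 and 5.2 construct the hard functions. Subsection 5.3 shows that the left side of (12) is a lower bound on the information needed. Subsection 5.4 shows that the right side is an upper bound on the information available.

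### 5.1 A gate with a hidden key

Put $r(z):=\sqrt{1+\|z\|^2}$, so that $\nabla r=z/r$ and $\|\nabla^2r\|\le1/r$. A **key** is a unit vector $v$. We say that $z$ **hits** $v$ if $v^Tz>r(z)/4$.

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'\le2$. All functions below have locally Lipschitz gradients, and Hessian bounds are meant almost everywhere.

**Proposition 1** *For every key $v$ and every $W\ge200$, there are functions $V$, $\tau$, and $\psi:=\chi(-4V/W-1)$ with the following properties:*

*(i) $r-6W\le V\le V+\tau\le r$ and $\min V=\frac12-W$.*

*(ii) $0\le\tau\le50$, $\tau=0$ where $r\ge17$, and $V>-W/4$ where $r<18$.*

*(iii) If $z$ does not hit $v$, then $V(z)+\tau(z)=r(z)$ and $\psi(z)=0$.*

*(iv) $\|\nabla V\|^2\ge0.16\min\{1,V-\min V\}$.*

*(v) The gradients and Hessians of $V$ and $\tau$ are bounded by $C$. Moreover, $\|\nabla\psi\|\le C/W$ and $\|\nabla^2\psi\|\le C/W^2$.*

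*Proof* Let $\phi(a)$ equal $0$ for $a\le0$, $a^2/2$ for $0\le a\le1$, and $a-\frac12$ for $a\ge1$. Define
$$t:=v^Tz-\frac r2+4,\qquad \Lambda(t):=4\phi(t)-4W\phi\Big(\frac tW-1\Big),\qquad U:=r-\Lambda(t),$$
$$V:=\phi(U+W)-W+\tfrac12,\qquad \tau:=\chi(17-r)\Lambda(t).$$
The function $\Lambda$ vanishes for $t\le0$ and satisfies $0\le\Lambda'\le4$. It has slope $4$ on $[1,W]$, is concave on $[W,2W]$ with end values $4W-2$ and $6W-2$, and is constant afterwards. Also $U\le V\le\max\{U,1-W\}$, with $V=U$ where $U\ge1-W$.

(i), (ii) If $r<18$, then $t<13$, so $\Lambda<50$ and $V=U>-49$. Together with the bounds just listed, this gives (ii) and the inequalities in (i). At $z=2Wv$ we have $t\ge W$ and $U\le3-2W\le-W$. Hence $\min V=\frac12-W$.

(iii) If $r\le16$, then $V+\tau=r$, and $\psi=0$ by (ii). If $r\ge16$ and $z$ does not hit $v$, then $t\le4-r/4\le0$. Thus $V=r$ and $\tau=\psi=0$.

(iv) Since $(\phi')^2=\min\{1,2\phi\}$, it suffices to prove $\|\nabla U\|\ge0.4$ where $U\ge-W$. We have
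$$\nabla U=(1+\Lambda'/2)\,z/r-\Lambda'v.$$
Its norm is at least the distance from $z/r$ to the ray $\mathbb R_+v$. Therefore
$$\|\nabla U\|^2\ge1-r^{-2}-\big(\max\{v^Tz,0\}/r\big)^2. \tag{13}$$
We distinguish four cases.

Case 1. $t<1$. Then $-r<v^Tz<r/2-3$, so $r>2$. The right side of (13) is at least $1/2$.

Case 2. $1\le t\le W$. Then $\Lambda'=4$ and $\|\nabla U\|\ge4-3=1$.

Case 3. $W<t\le2W$. Concavity gives $\Lambda\ge2t+2W-2$, so $r=U+\Lambda\ge2.5t-2\ge498$. Hence $v^Tz=t+r/2-4\le0.9r$, and the right side of (13) exceeds $0.16$.

Case 4. $t>2W$. Then $\nabla U=z/r$ and $r\ge5W-2$.

(v) The bounds for $V$ and $\tau$ follow from their formulas, and they give the bound for $\nabla\psi$. The derivatives of $\psi$ vanish unless $-W/2<V<-W/4$. In that region $V=U$ and $\Lambda>W/4$, so $t>W/16$ and $r>2(t-4)>W/16$. Hence $|\Lambda''|\le4/W$ and $\|\nabla^2r\|\le16/W$. Thus $\|\nabla^2V\|\le C/W$ there, which proves the bound for $\nabla^2\psi$. □

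### 5.2 The hard functions

We attach a key to every node of a complete binary tree of height $s$. The variables are split into blocks $z_0,\dots,z_s$. A node of height $j$ has its key in the space of $z_j$ and defines a function $F_j(z_0,\dots,z_j)$. Put
$$W_j:=200(3/2)^j,\qquad D_0:=40,\qquad D_j:=2D_{j-1}+6W_j\le4000\cdot2^j,$$
$$\mu_0:=-19,\qquad \mu_j:=\mu_{j-1}-D_{j-1}-W_j+\tfrac12.$$
A leaf with key $v$ defines
$$F_0(z):=r\big(z-h(z)v\big)-20,\qquad h(z):=20\,\chi(2-\|z\|/80).$$
For a node of height $j\ge1$, let $A$ and $B$ be the functions of its left and right child. Take $V,\tau,\psi$ from Proposition 1, with the node's key and $W=W_j$. Writing $x=(z_0,\dots,z_{j-1})$ and $z=z_j$, define
$$F_j(x,z):=(1-\psi(z))A(x)+\psi(z)\big(B(x)-D_{j-1}\big)+V(z)+\chi\big(A(x)-\mu_{j-1}-1\big)\tau(z). \tag{14}$$

The last term hides the key until $A$ is nearly minimized. Following the key then replaces $A$ by a lowered copy of $B$, which must be minimized in turn. We say that a point **solves** a node of height $j$ if the node's function is below $\mu_j+2$ there.

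**Proposition 2** *For every choice of keys and every node of height $j$:*

*(i) $0\le\sum_{i\le j}r(z_i)-F_j\le D_j$ and $\min F_j=\mu_j$.*

*(ii) A point that solves the node hits its key and, if $j\ge1$, solves its right child.*

*(iii) $\|\nabla F_j\|^2\ge0.16\min\{1,F_j-\mu_j\}$.*

*(iv) $\nabla F_j$ is Lipschitz continuous with an absolute constant $L_*\ge1$.*

*(v) At every point, the gradient of $F_j$ with respect to the vector of all leaf keys has norm at most $2020$.*

*Proof* First consider a leaf. Parts (i), (iv), and (v) follow from the formula, with the minimum attained at $z=20v$. Since $\|\nabla h\|\le\frac12$, writing $\bar r=F_0+20$ gives
$$\|\nabla F_0\|^2\ge\tfrac14(1-\bar r^{-2})\ge\tfrac3{16}\min\{1,\bar r-1\},$$
which proves (iii). If $z$ solves the leaf, then $\|z-h(z)v\|<3$. Hence $\|z\|<23$, $h(z)=20$, and $v^Tz>17>r(z)/4$. This proves (ii).

Now let $j\ge1$ and argue by induction. By (i) for the children,
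$$\Gamma:=A-B+D_{j-1}\in[0,2D_{j-1}].$$

(i), (ii) The two-sided bound follows from (14) and Proposition 1(i). Since $\Gamma\ge0$ and $\tau\ge0$,
$$F_j-\mu_j\ge(B-\mu_{j-1})+(V-\min V). \tag{15}$$
Equality holds where $V\le-W_j/2$, because $\psi=1$ and $\tau=0$ there. Thus $\min F_j=\mu_j$. If $F_j<\mu_j+3$, then (15) forces $V\le-W_j/2$, so $\psi=1$ and the key is hit. Together with (15), this proves (ii).

Repeating this argument down the right branch proves a further fact:

(P) On $\{F_j<\mu_j+3\}$, every gate on the right branch has $\psi=1$ and $\tau=0$. On this set, $F_j$ equals a sum of a constant, one leaf function of $z_0$, and one function $V$ of each $z_i$, $1\le i\le j$. This sum has minimum $\mu_j$.

(iii) We distinguish three cases.

Case 1. $V\le-W_j/2$. Then $\nabla F_j=(\nabla B,\nabla V)$ and (15) is an equality. Use the induction hypothesis, Proposition 1(iv), and the subadditivity of $a\mapsto\min\{1,a\}$.

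Case 2. $V>-W_j/2$ and $r(z)>17$. Then $\nabla_zF_j=\nabla V-\Gamma\nabla\psi$. As $\nabla\psi$ is a nonpositive multiple of $\nabla V$, we get $\|\nabla_zF_j\|\ge\|\nabla V\|\ge0.4$.

Case 3. $r(z)\le17$. Then $\psi$ vanishes near $z$, and $\nabla_xF_j=(1+\chi'\tau)\nabla A$, with $\chi'$ evaluated at $A-\mu_{j-1}-1$. If $A\ge\mu_{j-1}+1$, this vector has norm at least $0.4$. Otherwise $\nabla_zF_j=\nabla V$ has norm at least $0.4$.

(iv) We cover the space by two open sets.

On $\{r(z)<18,\ A<\mu_{j-1}+3\}$ we have $\psi=0$. By (P), $A$ agrees there with a function whose Hessian is block diagonal and bounded by $C$. That function is within $3$ of its minimum, so its gradient is bounded as well. Hence $\|\nabla^2F_j\|\le C$ on this set, independently of $j$.

On $\{r(z)>17\}\cup\{A>\mu_{j-1}+2\}$, the last term of (14) equals $\tau(z)$. Let $L_{j-1}$ bound the Hessians of $A$ and $B$. Since $\Gamma\ge0$ has a $2L_{j-1}$-Lipschitz gradient,
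$$\|\nabla\Gamma\|^2\le4L_{j-1}\Gamma\le8L_{j-1}D_{j-1}.$$
The Hessian of $F_j$ has diagonal blocks $(1-\psi)\nabla^2A+\psi\nabla^2B$ and $\nabla^2(V+\tau)-\Gamma\nabla^2\psi$. Its off-diagonal block is $-\nabla\Gamma\,\nabla\psi^T$. Its norm is therefore at most
$$\max\{L_{j-1},C\}+CD_{j-1}/W_j^2+C\sqrt{L_{j-1}D_{j-1}}/W_j.$$
We have $\sqrt{D_{j-1}}/W_j\le0.95^j$. Starting from a sufficiently large absolute constant $L_0$, we may thus take $L_j=(1+C\cdot0.95^j)L_{j-1}$. This sequence is bounded.

(v) At a fixed point, regard $F_j$ as a function of the values of its leaf functions. We claim that its partial derivatives are nonnegative and sum to at most $101$. By (14),
$$\partial F_j/\partial A=1-\psi+\chi'\tau,\qquad \partial F_j/\partial B=\psi.$$
If $\chi'\tau=0$, the claim follows by induction. Otherwise $\psi=0$ and $A<\mu_{j-1}+2$. By (P), the sum for $A$ is then $1$, so the sum for $F_j$ is at most $1+2\cdot50$. Finally, each leaf value is $20$-Lipschitz in its key. □

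### 5.3 The information that is needed

Put $\lambda:=25L_*\varepsilon^2/L$, and let $T=2^s$ be the largest power of two with $4000\lambda T\le\Delta$. For $S\ge C$, we have $s\ge1$ and $cS\le T\le S$.

Give each of $z_1,\dots,z_s$ the dimension $d:=\lfloor n/(2s)\rfloor$, and give $z_0$ the remaining dimension $n_0\ge n/2$. Draw all keys independently and uniformly from their spheres, and set
$$f(x):=\lambda F_s\big(5\varepsilon(x-x^0)/\lambda\big). \tag{16}$$
Hitting and solving refer to the rescaled argument.

By Proposition 2(i) and (iv), $f\in\mathcal F$ and its level sets are compact. By Proposition 2(iii), $\|g(y)\|\le\varepsilon$ implies $F_s\le\mu_s+\frac14$ at the corresponding point. Hence every point satisfying (3) solves the root.

**Proposition 3** *Consider any method with seed $Z$ and observations $Y$ obtained from noisy evaluations. Suppose that $(Z,Y)$ determines a list of at most $N'$ points containing all evaluated points and the output. Let $S\ge C$ and $n\ge C\log^2(N'S)$, and suppose that the method achieves (3).*

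*Let $\mathbf P$ be the joint law of the keys, $Z$, and $Y$ for the function (16). Let $\mathbf P'$ be any law under which the leaf keys are independent, uniform, and independent of $(Z,Y)$. Then $\mathrm{KL}(\mathbf P\|\mathbf P')\ge c\,nS$.*

*Proof* Treat the output as a last query. Fix an internal node with key $v$. Condition on the seed, the noise values, and all other keys. Consider a modified run in which this node's function is replaced by $A(x)+r(z)$ in the recursion (14).

The modified run does not depend on $v$. By (6), one of its queries hits $v$ with probability at most $N'e^{-d/32}$.

Suppose that none does, and that no query of the true run solves the left child. At a point that neither hits $v$ nor solves the left child, (14) equals $A(x)+r(z)$ by Proposition 1(iii). By induction over the queries, the two runs therefore coincide. The true run then never hits $v$, so it never solves the node.

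Take a union bound over the internal nodes. The exceptional probability is at most $TN'e^{-d/32}\le1/4$, by the assumption on $n$. Outside the exceptional event, whenever a node is solved by some query, so is its left child. The same holds for the right child by Proposition 2(ii).

Thus solving the root requires solving every leaf. The event $H$ that every leaf key is hit by some listed point satisfies $\mathbf P(H)\ge\frac12-\frac14$. On the other hand, (6) gives
$$\mathbf P'(H)\le\big(N'e^{-n_0/32}\big)^T\le e^{-nT/128}.$$
By (7), $\mathrm{KL}(\mathbf P\|\mathbf P')\ge nT/512-\log2\ge c\,nS$. □

### 5.4 The information that is available

For a record method, take $Y=(J_1,\dots,J_N)$. Rounds with infinite margins are appended if the method stops early. Given $q\in(0,1]$, define a distribution on $\{0,\dots,E\}$ by
$$\pi_0:=\frac1{1+Eq},\qquad \pi_j:=\frac q{1+Eq}\quad(1\le j\le E).$$
Under $\mathbf P'$, the keys and the seed keep their joint law. The outcomes are independent of them and i.i.d. with law $\pi$.

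**Proposition 4** *Every record method of width $E$ with $N$ rounds satisfies*
$$\mathrm{KL}(\mathbf P\|\mathbf P')\le ENq+\frac{\Delta+\Xi_{EN}}{\underline w(q)}.$$

*Proof* We may assume $\underline w(q)>0$. In round $k$, condition on the keys, the seed, and all earlier noise values. Put $t_j:=R_{k-1}-\rho_j-f(y_j)$, and let $P_j$ be the conditional probability that $J_k=j$.

For $j\ge1$ we have $P_j\le\Phi(t_j)$. Given $J_k=j$, the noise at $y_j$ has the law of $\xi$ conditioned on $\xi<t_j$, because the other tests of the round use independent noise. The expected decrease of the record is then $\rho_j+M(t_j)\ge M(t_j)$. Consequently,
$$\begin{aligned}
\sum_{j=0}^EP_j\log\frac{P_j}{\pi_j}
&\le\log(1+Eq)+\sum_{j=1}^EP_j\log\frac{\Phi(t_j)}q\\
&\overset{(11)}{\le} Eq+\frac1{\underline w(q)}\sum_{j=1}^EP_jM(t_j)
\le Eq+\frac{\mathbf E[R_{k-1}-R_k]}{\underline w(q)},
\end{aligned}$$
where terms with $P_j=0$ are omitted and the expectation is conditional.

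The law of $J_k$ given only the keys, the seed, and the earlier outcomes is a mixture of these conditional laws. Convexity and the chain rule for relative entropy give
$$\mathrm{KL}(\mathbf P\|\mathbf P')\le ENq+\mathbf E[R_0-R_N]/\underline w(q).$$
Finally, $R_0=f(x^0)+\xi_0$ and $R_N\ge\widehat f+\min_{0\le i\le EN}\xi_i$. Hence $\mathbf E[R_0-R_N]\le\Delta+\Xi_{EN}$. □

*Proof of Theorem 2* The initial point, the submitted points, and the output form a list of $N'=EN+2$ points determined by $(Z,Y)$. Combine Propositions 3 and 4. □

## 6 Optimal complexity and accuracy

### 6.1 Noise with a power-law lower edge

Assume that $|\xi|\le\omega$ and that, for some $\beta>0$ and $b\ge1$,
$$b^{-1}a^\beta\le\Phi(-\omega+2\omega a)\le b\,a^\beta\quad\text{for }0\le a\le1. \tag{17}$$
Uniform noise has $\beta=b=1$.

**Theorem 3** *Assume (17). There are $c,C>0$, depending only on $\beta$ and $b$, such that the following holds whenever $\omega\le\Delta$ and $C\le S\le e^{c\sqrt n}$. Put*
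$$N_*:=\frac{nL\Delta}{\varepsilon^2}\Big(1+\frac{nL\omega}{\varepsilon^2}\Big)^{\beta}.$$

*(i) For $f\in\mathcal F$ and $0<\eta<1$, tuned* `RS` *returns a point with $\|g\|\le\varepsilon$ with probability at least $1-\eta$, using $\lceil CN_*/\eta\rceil$ evaluations. The tuning-free version loses only the factor (8).*

*(ii) Every record method of width $E$ that achieves (3) needs at least $cN_*/E$ evaluations.*

*Proof* (i) Assumption (A3) holds with $\ell=-\omega$ and $q_\varepsilon=b^{-1}\min\{1,w_\varepsilon/(2\omega)\}^\beta$. Since $R_0-\ell-\widehat f\le3\Delta$, Theorem 1 gives the claim.

(ii) Let $t=-\omega+2\omega a$ with $0<a\le1$. By (17),
$$M(t)=\frac1{\Phi(t)}\int_{-\omega}^t\Phi(u)\,du\ge\frac{2\omega a}{b^2(\beta+1)}\ge c\,\omega\,\Phi(t)^{1/\beta}.$$
The final bound also holds for $t>\omega$, where $\Phi=1$ and $M$ increases. Since $y^{1/\beta}\ge\beta^{-1}\log y$, it follows that $\underline w(q)\ge c\,\omega q^{1/\beta}$.

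We may assume $EN\le N_*\le(2nS)^{1+\beta}$. The assumed range of $S$ then implies the hypotheses of Theorem 2. Choose
$$q:=\min\Big\{1,\Big(\frac{C'\varepsilon^2}{nL\omega}\Big)^\beta\Big\}.$$
Because $\Xi_{EN}\le2\omega\le2\Delta$, a sufficiently large $C'$ makes the last term of (12) at most half of its left side. That term is zero if $q=1$. Hence $EN\ge c\,nS/q\ge cN_*$. □

Thus, under uniform noise, $\sqrt{nL\omega}$ is the accuracy at which the optimal cost of record methods changes from order $\varepsilon^{-2}$ to order $\varepsilon^{-4}$.

### 6.2 Log-concave noise

Now let the noise have any log-concave density, possibly with unbounded support. For $N\ge4$, define the **effective noise level**
$$\omega_N:=\min_{2\le k\le N/2}\Big\{\frac\Delta k+a_N(k)\Big\},\qquad a_N(k):=\Phi^{-1}\Big(\frac kN\Big)-\Phi^{-1}\Big(\frac1N\Big),$$
where $k$ is real. Roughly, $a_N(k)$ is the spread of the $k$ smallest among $N$ noise values.

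**Theorem 4** *There are $c,C>0$, depending only on $E$, such that the following holds. Let the noise have a log-concave density, and assume $n\ge C\log^2N$, $\Xi_{EN}\le\Delta$, and $n\omega_N\le\Delta$.*

*(i) For $f\in\mathcal F$, tuned* `RS` *with $N$ evaluations returns a point with $\|g\|\le157\sqrt{nL\omega_N}$ with probability at least $1/2$.*

*(ii) No record method of width $E$ with $N$ evaluations achieves (3) for $\varepsilon=c\sqrt{nL\omega_N}/\log N$.*

*Proof* The distribution function of a log-concave density is log-concave. Hence $G(u):=\Phi^{-1}(e^u)$ is convex and increasing for $u<0$.

(i) Let $k$ attain the minimum defining $\omega_N$, and choose $\varepsilon$ with $w_\varepsilon=48\omega_N$. Then $\varepsilon\le157\sqrt{nL\omega_N}$.

Put $\ell:=\Phi^{-1}(1/(4N))$ and replace each noise value $\xi$ by $\max\{\xi,\ell\}$. This changes the run with probability at most $1/4$. Convexity of $G$ gives
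$$\Phi^{-1}(k/N)-\ell\le\Big(1+\frac{\log4}{\log k}\Big)a_N(k)\le3a_N(k)\le w_\varepsilon.$$
So the modified noise satisfies (A3) with $q_\varepsilon=k/N$.

One of $\xi_1,\dots,\xi_N$ is below $\ell$ with probability at least $1-e^{-1/4}>1/5$. Therefore $\mathbf E\max\{\xi_0-\ell,0\}\le5\Xi_N\le5\Delta$. By (9),
$$\mathbf EB\le\frac{12\Delta N}{w_\varepsilon k}\le\frac N4.$$
The total failure probability is at most $1/2$.

(ii) Since $2\Delta/N\le\omega_N\le\Delta/n$, we have $c^{-2}\le S\le c^{-2}N\log^2N$. Theorem 2 thus applies if $c$ is small and $C$ is then chosen large. Put $k:=2\Delta/\omega_N\ge2$. We distinguish two cases.

Case 1. $k>N/2$. For $q=1$, the right side of (12) is $EN\le4E\Delta/\omega_N$.

Case 2. $k\le N/2$. Take $q=k/N$. By definition, $a_N(k)\ge\omega_N-\Delta/k=\omega_N/2$. Let $q<\Phi(t)<1$. Given $\xi<t$, the noise is below $\Phi^{-1}(\Phi(t)/2)$ with probability $1/2$. By convexity of $G$,
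$$M(t)\ge\tfrac12\big(t-\Phi^{-1}(\Phi(t)/2)\big)\ge\frac{\log2}{2\log k}\,a_N(k).$$
The final bound extends to $\Phi(t)=1$, since $M$ is continuous and increases there. Moreover, $\log(\Phi(t)/q)\le\log(N/k)$ and $\log k\,\log(N/k)\le\frac14\log^2N$. Hence $\underline w(q)\ge\omega_N/(2\log^2N)$.

In both cases, the right side of (12) is at most $4(E+\log^2N)\Delta/\omega_N$. But $nS=c^{-2}\Delta\log^2N/\omega_N$, which contradicts (12) for small $c$. □

For uniform noise with $\omega\le\Delta$, the level $\omega_N$ has order $\Delta/N+\sqrt{\omega\Delta/N}$. For Gaussian noise with standard deviation $\varsigma$, the usual tail estimates give $\omega_N\ge a_N(2)\ge c\varsigma/\sqrt{\log N}$. Under the hypotheses of Theorem 4, no record method of width $E$ can then guarantee a gradient norm below $c\sqrt{nL\varsigma}/\log^{5/4}N$.

### 6.3 Comparison with averaging

An **averaging method** repeatedly chooses a point and a number $m\ge3$. It observes only the mean of $m$ independent evaluations there, at cost $m$. It may process these means in any way, for example by fitting models or estimating gradients.

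**Theorem 5** *Let the noise be uniform on $[-\omega,\omega]$, with $\omega\le\Delta$ and $C\le S\le e^{c\sqrt n}$. Every averaging method that achieves (3) needs at least $c\,n^2\omega^2L^3\Delta/\varepsilon^6$ evaluations.*

*Proof* We bound mutual information by Fisher information through a logarithmic Sobolev inequality, as in Aras et al. [3].

Let $h_m$ be the density of the mean of $m\ge3$ noise values, and let $I_m$ be its Fisher information. The density has compact support and a Lipschitz derivative, so $\sqrt{h_m}$ is Lipschitz and $I_3=C/\omega^2$. For independent variables, Stam's inequality [19] states that $1/I(X+X')\ge1/I(X)+1/I(X')$. Grouping the noise values in triples gives $I_m\le Cm/\omega^2$.

Let $N$ be the budget. We may assume $N\le n^2S^3$, so Proposition 3 applies to the function (16). Condition on the seed and the internal keys, and let $\mathbf v$ be the vector of leaf keys. The observed sequence has density
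$$p_{\mathbf v}(y)=\prod_ih_{m_i}\big(y_i-f(x_i)\big),$$
where $x_i$ and $m_i$ are determined by the earlier observations.

On the unit sphere of $\mathbb R^{n_0}$, and hence on products of such spheres, every Lipschitz function $u$ satisfies [16]
$$\mathbf E\Big[u^2\log\frac{u^2}{\mathbf Eu^2}\Big]\le\frac2{n_0-1}\mathbf E\|\nabla u\|^2.$$
Apply this to $u=\sqrt{p_{\mathbf v}(y)}$ and integrate over $y$. The mutual information between $\mathbf v$ and $Y$ is at most
$$\frac{\mathbf E\|\nabla_{\mathbf v}\log p_{\mathbf v}(Y)\|^2}{2(n_0-1)}
=\frac{\mathbf E\sum_iI_{m_i}\|\nabla_{\mathbf v}f(x_i)\|^2}{2(n_0-1)}
\le\frac{C\lambda^2N}{n\omega^2}.$$
The equality holds because the successive scores are martingale differences. The inequality uses Proposition 2(v) and $\sum_im_i\le N$.

Let $\mathbf P'$ be the product of the law of $\mathbf v$ and the joint law of the internal keys, the seed, and $Y$. Then $\mathrm{KL}(\mathbf P\|\mathbf P')$ is the average of this mutual information. Proposition 3 gives $N\ge c\,n^2S\omega^2/\lambda^2$, which is the claim. □

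## 7 Conclusion

The accuracy of a method that keeps its best noisy value is governed by the lower tail of the noise. Under i.i.d. noise that is bounded below, a tuning-free random search reaches any accuracy without replications. In the stated ranges, its tuned version is optimal among record methods of bounded width. This holds up to constants in the cost for power-law edges, and up to $\mathcal O(\log N)$ in the accuracy for log-concave laws.

The results have three limitations. Convergence to zero gradient needs the lower endpoint of the noise to be the same at all points. The lower bounds do not cover methods that use the numerical values of individual evaluations, and such methods may be faster. Finally, the constants in the lower bounds are not optimized and do not predict performance in moderate dimensions.

## References

1. A. Akhavan, E. Chzhen, M. Pontil, and A. B. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. arXiv:2306.02159 (2023).
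2. D. Antipov and B. Doerr. Evolutionary algorithms are significantly more robust to noise when they ignore it. In *Proc. IJCAI* (2025).
3. E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. In *Proc. IEEE ISIT* (2019).
4. D. V. Arnold and H.-G. Beyer. Local performance of the (1+1)-ES in a noisy environment. *IEEE Trans. Evol. Comput.* **6** (2002), 30–41.
5. K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press (1997).
6. A. S. Berahas, L. Cao, and K. Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086 (2026).
7. Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* **184** (2020), 71–120.
8. L. Devroye and A. Krzyżak. Random search under additive noise. In *Modeling Uncertainty*. Kluwer (2002).
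9. K. J. Dzahini. Expected complexity analysis of stochastic direct-search. *Comput. Optim. Appl.* **81** (2022), 179–200.
10. D. Golovin, J. Karro, G. Kochanski, C. Lee, X. Song, and Q. Zhang. Gradientless descent: high-dimensional zeroth-order optimization. In *Proc. ICLR* (2020).
11. M. Jebalia, A. Auger, and N. Hansen. Log-linear convergence and divergence of the scale-invariant (1+1)-ES in noisy environments. *Algorithmica* **59** (2011), 425–460.
12. M. Kimiaei. An improved randomized algorithm with noise level tuning for large-scale noisy unconstrained DFO problems. *Numerical Algorithms* manuscript (January 2025).
13. M. Kimiaei and A. Neumaier. Efficient unconstrained black box optimization. *Math. Program. Comput.* **14** (2022), 365–414.
14. S. Lucidi and M. Sciandrone. A derivative-free algorithm for bound constrained optimization. *Comput. Optim. Appl.* **21** (2002), 119–142.
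15. J. Matyas. Random optimization. *Autom. Remote Control* **26** (1965), 246–253.
16. C. E. Mueller and F. B. Weissler. Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the n-sphere. *J. Funct. Anal.* **48** (1982), 252–283.
17. W. Ou, A. Paudice, and X. Wang. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
18. S. M. Samuels and J. M. Steele. Optimal sequential selection of a monotone sequence from a random sample. *Ann. Probab.* **9** (1981), 937–947.
19. A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control* **2** (1959), 101–112.
20. O. Teytaud and S. Gelly. General lower bounds for evolutionary algorithms. In *Proc. PPSN IX* (2006).
21. Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652 (2026).
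22. Z. Zhou and J. C. Spall. Blind random search with noisy measurements: almost sure convergence and convergence rates. arXiv:2610.33302 (2026).
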